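\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}{\boldsymbol n}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{\bf Contraction by Feedback: Transport Estimates for\\ Fast State-Dependent Switching Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
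\maketitle

\begin{abstract}
The dependence of switching rates on position can itself produce contraction in law. We consider switching diffusions with smooth coefficients, rates of order $1/\eps$, and a common diffusivity that may be zero. The state space is a smooth compact convex domain with normal reflection, or $\R^n$ with regularity conditions at infinity. Suppose that the averaged drift contracts at rate $\eta$. If all switching rates are bounded away from zero, we prove Wasserstein contraction for small $\eps$ with rate $\eta-O(\eps)$ and prefactor $1+O(\eps)$. The order of the loss in the rate is optimal. No bracket condition is needed, and on a reflected domain every mode may be uniformly expansive. Without reflection, the estimate extends to every irreducible switching graph, with errors that vanish as $\eps\to0$. Contraction of the averaged drift is also necessary. Finally, for a class of switched flows covered by these results, no continuous transport cost that is positive off the diagonal contracts exponentially with prefactor exactly one. The main tool is an exact derivative formula in which the gradients of the rates keep their signs.
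\end{abstract}

\section{Introduction}

In a switching diffusion with state-dependent rates, the position influences which vector field acts next. This feedback can pull two laws together even if each vector field pushes points apart. The mechanism is clearest when switching is fast. If $\pi(x)$ is the stationary distribution of the mode at a frozen position $x$, the position approximately follows the averaged drift $\bar f=\sum_i\pi_if_i$ \cite{fgr}, whose Jacobian is
\begin{equation}
 D\bar f=\sum_i\pi_i\,Df_i+\sum_if_i\,\nabla\pi_i^\top.
 \label{eq:split}
\end{equation}
The first sum averages the contraction of the modes. The second is the feedback.

The standard Wasserstein criteria use only the first effect. They require the modes to contract, individually or on average, and control the state dependence of the rates as an error \cite{blmz12,ch,shao,tm}. Our starting point is the certificate of Zhu and Zhang \cite{zz}, which gives contraction with a unit prefactor on $\R^n$ and on convex domains with reflection. There the Lipschitz constants of the rates enter as nonnegative penalties, and the certificate is infeasible when all modes are expansive. Bracket and minorization conditions give ergodicity in total variation without contraction of the modes \cite{bh,blmz15,bhs,cheng}. They require nondegeneracy, however, and do not identify the rate with that of $\bar f$. Feedback is used quantitatively in special models such as the telegraph process \cite{fgm}. The high-frequency analysis of \cite{ms} concerns rates that do not depend on position, for which the second sum in \eqref{eq:split} vanishes.

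We ask whether the switching process inherits contraction from the full Jacobian \eqref{eq:split}. An averaging theorem does not settle this. It leaves an additive error in the distance between two laws, and so does not even give uniqueness of the invariant law at a fixed speed. For smooth coefficients (Assumption~\ref{ass:reg}) and positive rates $\lambda_{ij}(x)/\eps$, Theorem~\ref{thm:main} shows that contraction of $\bar f$ at rate $\eta$ implies
\begin{equation*}
 \cW_\eps(\mu P_t,\tilde\mu P_t)\le(1+C\eps)\,e^{-(\eta-C\eps)t}\,\cW_\eps(\mu,\tilde\mu),\qquad t\ge0,
\end{equation*}
for small $\eps$. The estimate allows normal reflection and is uniform down to zero diffusivity. Theorem~\ref{thm:graph} treats arbitrary irreducible switching graphs when there is no reflection, without an explicit order for the errors. Corollaries~\ref{cor:converse} and \ref{cor:flows} give converses. In particular, switched flows on an invariant convex body contract uniformly in $\eps$ exactly when $\bar f$ has a linearly stable, globally attracting equilibrium.

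The prefactor cannot in general be removed by a better choice of cost. Theorem~\ref{thm:nounit} concerns switched flows with pairwise distinct velocities whose modes expand, on average, at the stable equilibrium of $\bar f$. These systems contract by the results above. Yet no continuous cost that is positive off the diagonal gives them a unit-prefactor estimate at any positive rate.

The proof of Theorem~\ref{thm:main} does not couple two copies of the process. It follows one trajectory, together with a tangent vector and a signed perturbation of the mode distribution. At each switch the second is converted into a small displacement of the first. Gradient estimates for contractive piecewise deterministic processes appear in \cite{monmarche}, and differentiation along jump times goes back to \cite{cp}. We also use perturbed test functions \cite{kushner}, contraction metrics \cite{ls}, and penalization \cite{menaldi}. The new ingredients are the derivative formula of Proposition~\ref{prop:formula}, a boundary corrector of size $\eps^2$, and a decomposition of the rate perturbation for general graphs.

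\section{Fast Switching and the Averaged Drift}
\label{sec:model}

\subsection{Hybrid state process}

Let $\M=\{1,\dots,M\}$ with $M\ge2$, let $\X=\Omega\times\M$, and let $\nu\ge0$. The process $Z_t=(X_t,\sigma_t)$ solves
\begin{equation}
 \dd X_t=f_{\sigma_t}(X_t)\dd t+\sqrt{2\nu}\dd W_t-\nn(X_t)\dd K_t,
 \label{eq:sde}
\end{equation}
and $\sigma_t$ jumps from $i$ to $j$ at rate $\lambda_{ij}(X_t)/\eps$. Its semigroup is $P_t=P_t^\eps$. We distinguish two cases.
\begin{itemize}
\item[(N)] \emph{No reflection.} Either $\Omega=\R^n$, or $\nu=0$ and $\Omega$ is a convex body that is forward invariant for every $f_i$. Here $K\equiv0$.
\item[(R)] \emph{Reflection.} $\Omega$ is a convex body with smooth boundary and outward unit normal $\nn$, and $K$ is the boundary regulator \cite{tanaka}.
\end{itemize}
A convex body is a compact convex set with nonempty interior. A smooth function $h$ on $\R^n$ is called \emph{tame} if $\|D^mh(x)\|\le C_m(1+\|x\|)^{-m}$ for every $m\ge0$.

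\begin{assumption}[Coefficients]
\label{ass:reg}
The functions $Df_i$, $f_i-f_j$, and $\lambda_{ij}$ are tame. There are a strongly connected directed graph on $\M$ and $\lambda_*>0$ such that $\lambda_{ij}\ge\lambda_*$ on its edges and $\lambda_{ij}\equiv0$ for all other pairs $i\ne j$.
\end{assumption}

On compact $\Omega$, tameness amounts to smoothness, since the coefficients can be modified away from $\Omega$. In that case we take the $f_i$ compactly supported. We say that the rates are \emph{positive} if the graph is complete. Constants $C$ never depend on $\eps$, and they depend on $\nu$ only through an upper bound for it.

\subsection{Averaged drift and correctors}

Let $Q(x)$ be the generator matrix with off-diagonal entries $\lambda_{ij}(x)$, and let $\pi(x)$ be its stationary row vector. For a family $v=(v_k)$ of scalars, vectors, or matrices, write $(Qv)_i=\sum_kQ_{ik}v_k$. Set
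\begin{equation*}
 \bar f=\sum_i\pi_if_i,\qquad \bar L=\bar f\cdot\nabla+\nu\Delta,\qquad\partial_\xi=\xi\cdot\nabla.
\end{equation*}

\begin{assumption}[Contraction of the averaged drift]
\label{ass:avg}
There are $\eta>0$ and a tame, uniformly positive definite symmetric matrix field $H$ such that
\begin{equation}
 \bar LH+H\,D\bar f+D\bar f^\top H\preceq-2\eta H\quad\text{on }\Omega.
 \label{eq:avg}
\end{equation}
In case (R) we require $H=I$.
\end{assumption}

For $H=I$, condition \eqref{eq:avg} is equivalent to
\begin{equation}
 \langle x-y,\bar f(x)-\bar f(y)\rangle\le-\eta\|x-y\|^2,\qquad x,y\in\Omega.
 \label{eq:onesided}
\end{equation}

The matrix $R=\int_0^\infty(e^{sQ}-\ind\pi)\dd s$ satisfies $QR=\ind\pi-I$ and $R\ind=0$. Define
\begin{equation*}
 \chi=Rf,\qquad G_i=Df_i+\sum_k\chi_k\nabla Q_{ik}^\top,\qquad B=RG.
\end{equation*}
Let $\bar X$ solve \eqref{eq:sde} with drift $\bar f$ and the same $W$ and initial position. Denote its regulator by $\bar K$.

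\begin{lemma}[Correctors and averaging]
\label{lem:corr}
Under Assumption~\ref{ass:reg}, the functions $\chi_i,G_i,B_i$ are tame, and
\begin{equation}
 (Q\chi)_i=\bar f-f_i,\qquad (QB)_i=D\bar f-G_i.
 \label{eq:poisson}
\end{equation}
Moreover, $X\to\bar X$ in probability as $\eps\to0$, uniformly on bounded time intervals.
\end{lemma}

\begin{proof}
The matrices $Q(x)$ lie in a compact set of irreducible generators, on which $\pi$ and $R$ are smooth. Tameness follows because $\chi_i=\sum_kR_{ik}(f_k-f_1)$. The first identity in \eqref{eq:poisson} is immediate. Differentiating $\pi Q=0$ gives
\[
 \pi(\partial_\xi Q)\chi=-(\partial_\xi\pi)Q\chi=\sum_k(\partial_\xi\pi_k)f_k.
\]
Thus $\sum_i\pi_iG_i=D\bar f$ by \eqref{eq:split}, which proves the second identity.

Put $r_t=\int_0^t(f_{\sigma_s}-\bar f)(X_s)\dd s$. It\^o's formula for $\eps\chi_\sigma(X)$ shows that $r_t$ is a martingale of variance $O(\eps t)$ plus a term $O(\eps(1+t+K_t))$. It\^o's formula for a defining function of $\Omega$ gives $\E(K_t+\bar K_t)\le C(1+t)$. Hence $r\to0$ locally uniformly in probability. For $Y=X-r-\bar X$, convexity of $\Omega$ gives
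\[
 \dd\|Y\|^2\le C(\|Y\|^2+\|r\|^2)\dd t+2\|r\|(\dd K+\dd\bar K),
\]
and Gronwall's inequality finishes the proof.
\end{proof}

\section{Transport Cost and Tangent Process}
\label{sec:tangent}

\subsection{The cost and its dual}

Write $|\xi|_H^2=\xi^\top H(x)\xi$, let $|\cdot|_*$ be the dual norm, and let $\rho$ be the associated length distance in $\Omega$. If $H=I$, then $\rho(x,y)=\|x-y\|$. For $\beta>0$, define the metric
\begin{equation*}
 c_\eps((x,i),(y,j))=\rho(x,y)+\beta\eps\,\ind_{\{i\ne j\}}.
\end{equation*}
Let $\cW_\eps$ be its $1$-Wasserstein distance on laws with a finite first moment. A smooth function $\varphi=(\varphi_i)$ is $1$-Lipschitz for $c_\eps$ exactly when
\begin{equation}
 |\nabla\varphi_i|_*\le1,\qquad|\varphi_i-\varphi_j|\le\beta\eps\quad\text{on }\Omega.
 \label{eq:test}
\end{equation}
Let $\Lip(P_t)$ be the supremum of the Lipschitz constants of $P_t\varphi$ over all $\varphi\in C_b^\infty(\R^n;\R^M)$ satisfying \eqref{eq:test}. Such functions approximate every $1$-Lipschitz function, by truncation, a slight dilation when $\Omega$ is compact, and mollification. Kantorovich--Rubinstein duality \cite{villani} therefore shows that $\Lip(P_t)$ is the best constant in
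\begin{equation}
 \cW_\eps(\mu P_t,\tilde\mu P_t)\le\Lip(P_t)\,\cW_\eps(\mu,\tilde\mu).
 \label{eq:dual}
\end{equation}
In particular it is submultiplicative in $t$. In case (R) we may assume that \eqref{eq:test} holds on all of $\R^n$, by composing with the projection onto $\Omega$ before mollifying.

\subsection{Penalized reflection}

In case (R), place the origin in the interior of $\Omega$ and let $j_\Omega$ be the Minkowski gauge. Let $d$ be a smooth, convex, nondecreasing function of $j_\Omega$ that is constant near the origin and equals $j_\Omega-1$ where $j_\Omega\ge1/2$. Then $d$ is convex, $d\ge-1$, and $\Omega=\{d\le0\}$. All derivatives of $d$ are bounded, and $\|\nabla d\|$ is bounded below on $\{d\ge-1/2\}$. We extend $\nn$ smoothly to $\R^n$ so that $\nn=\nabla d/\|\nabla d\|$ on this set.

Fix a nondecreasing $\psi_0\in C_b^\infty(\R)$ that vanishes exactly on $(-\infty,0]$, and put $\psi=p\psi_0$ with $p>0$. The \emph{penalized process} lives on $\R^n\times\M$ and has the drift $g=-\psi(d)\nabla d$ in place of the reflection term. Note that
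\begin{equation}
 Dg=-\kappa\,\nn\nn^\top-\psi(d)D^2d\preceq0,\qquad\kappa=\psi'(d)\|\nabla d\|^2\ge0.
 \label{eq:Dg}
\end{equation}

\begin{lemma}[Penalization]
\label{lem:pen}
Let $\eps\le1/4$ and let $p$ be so large that $\psi(\eps)\ge1/\eps$. The penalized process started in $\Omega$ satisfies
\begin{equation}
 \E\int_0^1\big[\eps\psi(d)+\ind_{\{d>\eps\}}+\nu\ind_{\{d\ge-\eps\}}\big](X_s)\dd s\le C\eps,
 \label{eq:occupation}
\end{equation}
with $C$ independent of $p$. For fixed $\eps$ and $t\le1$, its law at time $t$ converges weakly to that of the reflected process as $p\to\infty$.
\end{lemma}

\begin{proof}
It\^o's formula for $d$ gives $\E\,d(X_1)+\E\int_0^1\psi(d)\|\nabla d\|^2\dd s\le C$. This bounds the first term in \eqref{eq:occupation}, which dominates the second. Next take a convex $C^2$ function $h$ that vanishes on $(-\infty,-2\eps]$ and satisfies $0\le h'\le4$ and $h''\ge\eps^{-1}\ind_{[-\eps,\eps]}$. It\^o's formula for $h(d)$ and the previous bound give $\nu\E\int_0^1h''(d)\|\nabla d\|^2\dd s\le C$. This proves \eqref{eq:occupation}.

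Now write $X^p$ for the penalized position and $X$ for the reflected one. For $\delta>0$, the expected time that $X^p$ spends in $\{d>\delta\}$ during $[0,1]$ is at most $C/\psi(\delta)$, which tends to zero. Apply It\^o's formula to a smooth nondecreasing function of $d$ that equals $0$ below $\delta$ and $1$ above $2\delta$. The penalty term is nonpositive, so Doob's inequality gives $\sup_{s\le1}d(X_s^p)^+\to0$ in probability.

Drive both processes by the same $W$ and couple their jump clocks maximally. Convexity gives $\langle X^p-X,g(X^p)\rangle\le0$, and also $\langle X^p-X,\nn(X)\rangle\le Cd(X^p)^+$ when $X\in\partial\Omega$. Until the modes first differ, Gronwall's inequality therefore yields $\|X^p-X\|^2\le CK_1\sup_{s\le1}d(X^p_s)^+$. The modes separate at a rate of at most $C\eps^{-1}(\|X^p-X\|\wedge1)$. Hence the probability that they separate before time $1$ tends to zero.
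\end{proof}

\subsection{An exact derivative formula}

In the rest of this section, $Z$ is the penalized process in case (R). In case (N) it is the original process, and $g=0$. Fix $\varphi\in C_b^\infty$ and put $u_i(t,x)=\E_{x,i}\varphi(Z_t)$. Each single-mode semigroup is bounded on every $C_b^m$, by differentiation of its flow, and $Q/\eps$ is a bounded perturbation. Thus $u$ is a classical solution of
\begin{equation}
 \partial_tu_i=(f_i+g)\cdot\nabla u_i+\nu\Delta u_i+\eps^{-1}(Qu)_i,
 \label{eq:backward}
\end{equation}
with spatial derivatives bounded on bounded time intervals. Define
\begin{equation*}
 \alpha(t)=\sup_{x,i}|\nabla u_i(t,x)|_*,\qquad\osc(t)=\sup_{x,i,j}|u_i(t,x)-u_j(t,x)|.
\end{equation*}
Here $x$ ranges over $\Omega$ in case (N) and over $\R^n$ in case (R).

By the \emph{drift} of a semimartingale we mean the time derivative of its compensator. Fix $t$, put $v(s,\cdot)=u(t-s,\cdot)$, and evaluate all functions at $(s,X_s)$. While $\sigma_s=i$, equation \eqref{eq:backward} gives, for each fixed $k$,
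\begin{equation}
 \operatorname{drift}(v_k)=(f_i-f_k)\cdot\nabla v_k-\eps^{-1}(Qv)_k.
 \label{eq:D1}
\end{equation}
Let $\xi_s\in\R^n$ be adapted and absolutely continuous between switches, with a predictable jump $\Delta_k$ at a switch to mode $k$. Differentiating \eqref{eq:backward} in $x$ gives
\begin{equation}
 \operatorname{drift}(\xi\cdot\nabla v_\sigma)
 =\big[\dot\xi-(Df_i+Dg)\xi\big]\cdot\nabla v_i
 -\eps^{-1}\big((\partial_\xi Q)v\big)_i
 +\eps^{-1}\sum_{k\ne i}\lambda_{ik}\Delta_k\cdot\nabla v_k.
 \label{eq:D2}
\end{equation}

\begin{lemma}[Oscillation across modes]
\label{lem:osc}
Under Assumption~\ref{ass:reg}, there are $C_0\ge1$ and $C_1,\lambda_0>0$, independent of $\eps,\beta,p$, such that
\begin{equation*}
 \osc(t)\le m(t)\osc(0)+C_1\int_0^tm(s)\,\alpha(t-s)\dd s,\qquad m(s)=\min\{1,C_0e^{-\lambda_0s/\eps}\}.
\end{equation*}
For positive rates one can take $C_0=1$.
\end{lemma}

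\begin{proof}
Let the row vector $b$ solve $\eps\dot b=bQ(X)$ with $b_0=e_k-e_j$. It is the difference of two distributions of a time-inhomogeneous chain. The transition matrix of this chain over a time $\eps$ has entries bounded below, so Doeblin's argument gives $\|b_s\|_1\le2m(s)$. For positive rates, $Q'=Q-\lambda_*(\ind\ind^\top-MI)$ is a generator and $bQ=bQ'-M\lambda_*b$. We can then take $C_0=1$ and $\lambda_0=M\lambda_*$.

By \eqref{eq:D1}, the drift of $\sum_lb_lv_l$ is $\sum_lb_l(f_\sigma-f_l)\cdot\nabla v_l$. Integrate over $[0,t]$, and use $|\sum_lb_l\varphi_l|\le\frac12\|b\|_1\osc(0)$.
\end{proof}

For positive rates, define the \emph{tangent process} $(\xi,b)\in\R^n\times\R^M$ as follows. While $\sigma=i$,
\begin{equation}
 \dot\xi=(Df_i+Dg)\xi,\qquad\eps\dot b_k=(bQ)_k+\partial_\xi Q_{ik}.
 \label{eq:tangent}
\end{equation}
At a switch from $i$ to $k$, the vector $b$ is unchanged and $\xi$ jumps by
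\begin{equation}
 \Delta_k=\eps\,\frac{b_k}{\lambda_{ik}}\,(f_k-f_i).
 \label{eq:jump}
\end{equation}
The constraint $\sum_kb_k=0$ is preserved. One can read \eqref{eq:jump} as advancing the switch by the time $\eps b_k/\lambda_{ik}$.

\begin{proposition}[Derivative formula]
\label{prop:formula}
Suppose that Assumption~\ref{ass:reg} holds with positive rates. For every $\eps>0$, $t\ge0$, and initial value $(\xi_0,b_0)$ with $b_0\cdot\ind=0$,
\begin{equation}
 \xi_0\cdot\nabla u_i(t,x)+b_0\cdot u(t,x)
 =\E_{x,i}\big[\xi_t\cdot\nabla\varphi_{\sigma_t}(X_t)+b_t\cdot\varphi(X_t)\big].
 \label{eq:formula}
\end{equation}
If $J_t$ is the number of switches up to time $t$, then, with $C$ independent of $p$,
\begin{equation}
 \sup_{s\le t}(\|\xi_s\|+\|b_s\|_1)\le Ce^{Ct+C\eps J_t}(\|\xi_0\|+\|b_0\|_1).
 \label{eq:apriori}
\end{equation}
\end{proposition}

\begin{proof}
The decay established in the proof of Lemma~\ref{lem:osc} and Duhamel's formula give $\|b_s\|_1\le\|b_0\|_1+C\sup_{r\le s}\|\xi_r\|$. Since $Dg\preceq0$, the quantity $\|b_0\|_1+\sup_{r\le s}\|\xi_r\|$ grows at a bounded exponential rate between switches. At a switch it grows by a factor of at most $1+C\eps$. This proves \eqref{eq:apriori}.

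By \eqref{eq:D2}, \eqref{eq:tangent}, and \eqref{eq:jump}, the drift of $\xi\cdot\nabla v_\sigma$ in mode $i$ is
\[
 -\eps^{-1}\big((\partial_\xi Q)v\big)_i+\sum_kb_k(f_k-f_i)\cdot\nabla v_k.
\]
By \eqref{eq:D1} and \eqref{eq:tangent}, the drift of $b\cdot v$ is the negative of this expression. Their sum $\xi\cdot\nabla v_\sigma+b\cdot v$ is therefore a local martingale. It is a martingale by \eqref{eq:apriori}, because $J_t$ is dominated by a Poisson variable of mean $Ct/\eps$.
\end{proof}

\section{Contraction at the Averaged Rate}
\label{sec:main}

\subsection{Main result}

\begin{thm}[Positive rates]
\label{thm:main}
Suppose that Assumptions~\ref{ass:reg} and \ref{ass:avg} hold in case (N) or case (R), and that the rates are positive. There are $\beta,C,\eps_0>0$ such that
\begin{equation}
 \cW_\eps(\mu P_t,\tilde\mu P_t)\le(1+C\eps)\,e^{-(\eta-C\eps)t}\,\cW_\eps(\mu,\tilde\mu)
 \label{eq:main}
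\end{equation}
for all $\eps\le\eps_0$, all $t\ge0$, and all laws $\mu,\tilde\mu$ with finite first moments. The constants depend on $\nu\ge0$ only through an upper bound for it.
\end{thm}

\begin{proof}
By submultiplicativity, it suffices to prove $\Lip(P_t)\le(1+C\eps)e^{-\eta t}$ for $t\le1$. In case (R) we work with the penalized process, with $p$ as in Lemma~\ref{lem:pen}. No constant below depends on $p$. Start the tangent process at $x\in\Omega$ with $|\xi_0|_H=1$ and $b_0=0$. The main task is to show that
\begin{equation}
 \E|\xi_t|_H^2\le(1+C\eps)e^{-2\eta t},\qquad t\le1.
 \label{eq:goal}
\end{equation}

\emph{Step 1: localization.}
By \eqref{eq:apriori} and Poisson domination, each moment of $\sup_{s\le1}(\|\xi_s\|+\|b_s\|_1)$ is bounded uniformly in $\eps\le1$. Let $\tau$ be the first time at which $\|\xi\|+\|b\|_1$ reaches a level $A$. Chernoff's bound for $J_1$ shows that $\Pr(\tau\le1)\le e^{-1/\eps}$ for a suitable constant $A$. For small $\eps$ we have $\|\xi\|+\|b\|_1\le2A$ on $[0,\tau]$. The estimates in Steps 2 and 3 are made on this interval.

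\emph{Step 2: recovery of the averaged Jacobian.}
In this step we omit all terms that contain $g$. Define
\begin{equation*}
 \zeta=\xi+\eps\sum_kb_k\chi_k(X)+\eps B_\sigma(X)\xi.
\end{equation*}
The operators $f_i\cdot\nabla+\nu\Delta$ preserve tame functions. Using $\sum_kb_k=0$ and \eqref{eq:poisson}, we find in mode $i$ that
\begin{align*}
 \operatorname{drift}(\xi)&=Df_i\,\xi+\sum_kb_kf_k,\\
 \operatorname{drift}\Big(\eps\sum_kb_k\chi_k\Big)&=-\sum_kb_kf_k+(G_i-Df_i)\xi+O(\eps),\\
 \operatorname{drift}(\eps B_\sigma\xi)&=(D\bar f-G_i)\xi+O(\eps).
\end{align*}
Hence $\zeta$ has drift $D\bar f\,\zeta+O(\eps)$. Its Brownian coefficient is $O(\eps)$. Its jumps have size $O(\eps)$ and rate $O(1/\eps)$.

Put $V=\zeta^\top(H+\eps\,\partial_{\chi_\sigma}H)\zeta$, so that $V=|\xi|_H^2+O(\eps)$. The switches of $\eps\,\partial_{\chi_\sigma}H$ contribute $(\bar f-f_i)\cdot\nabla H$ to the drift of the matrix, which is therefore $\bar LH+O(\eps)$. All covariation terms involving $\zeta$ contribute $O(\eps)$. Consequently,
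\begin{align}
 \operatorname{drift}(V)&=\zeta^\top\big(\bar LH+H\,D\bar f+D\bar f^\top H\big)\zeta+O(\eps)\notag\\
 &\le-2\eta V+C\eps+C\ind_{\{d>\eps\}}.
 \label{eq:interior}
\end{align}
The indicator is present only in case (R). There we have also used that $D\bar f$ is Lipschitz, so that \eqref{eq:avg} holds up to $O(\eps)$ on $\{d\le\eps\}$.

\emph{Step 3: the boundary corrector.}
In case (R) we have $V=\|\zeta\|^2$. The omitted part of the drift of $\zeta$ is $(I+\eps B_i)Dg\,\xi+O(\eps\psi(d))$. Define $\Gamma$, $\xi_n$, and $\gamma$ by
\[
 (I+\eps B_\sigma)^\top\zeta=\xi+\eps\Gamma,\qquad\xi_n=\nn\cdot\xi,\qquad\gamma=\nn\cdot\Gamma.
\]
Then $\gamma$ is linear in $(\xi,b)$, and its coefficients are bounded together with their spatial derivatives. In particular $|\gamma|\le A'$ for a constant $A'>0$. By \eqref{eq:Dg} and $D^2d\succeq0$, the omitted part of the drift of $V$ is at most
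\begin{equation}
 -2\kappa\,\xi_n^2-2\eps\kappa\,\gamma\,\xi_n+C\eps\psi(d).
 \label{eq:bad}
\end{equation}
The first term does not control the second when $|\xi_n|$ is of order $\eps$ or smaller, and $\kappa$ is unbounded as $p\to\infty$. We cancel the second term in that range.

Let $q$ be smooth, odd, and constant near $\pm\infty$, with $0\le q'\le1$ and $q(r)=r$ for $|r|\le2A'$. Let $\omega$ be a smooth cutoff equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. Set
\begin{equation*}
 Y=-2\eps^2\,\gamma\;q(\xi_n/\eps)\;\omega(d/\eps).
\end{equation*}
The coefficient $\kappa$ enters the dynamics only through the term $-\kappa\xi_n\nn$ in $\dot\xi$, and $\omega=1$ wherever $\kappa\ne0$. This term contributes
\[
 2\eps\kappa\,\gamma\,\xi_n\,q'(\xi_n/\eps)+O(\eps\kappa\,\xi_n^2)
\]
to the drift of $Y$. The error comes from differentiating $\gamma$ and using $|q(r)|\le|r|$. Together with \eqref{eq:bad}, the terms containing $\kappa$ sum to
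\begin{equation}
 -2\kappa\big[\xi_n^2+\eps\gamma\,\xi_n\big(1-q'(\xi_n/\eps)\big)\big]+O(\eps\kappa\,\xi_n^2).
 \label{eq:kappa}
\end{equation}
If $q'(\xi_n/\eps)\ne1$, then $|\xi_n|\ge2A'\eps$, and so $|\eps\gamma\xi_n|\le\xi_n^2/2$. Thus \eqref{eq:kappa} is nonpositive for small $\eps$.

As a function of $(x,i,\xi,b)$, the corrector satisfies
\[
 |Y|+\|\nabla_bY\|\le C\eps^2,\qquad\|\nabla_xY\|+\|\nabla_\xi Y\|\le C\eps,\qquad\|D_x^2Y\|\le C\ind_{\{d\ge-\eps\}}.
\]
The vector $b$ moves at speed $O(1/\eps)$. Each switch changes $Y$ by $O(\eps^2)$. The drift of $X$ and the remaining part of $\dot\xi$ are $O(1+\psi(d))$, and only $X$ has a Brownian part. Combining these facts with \eqref{eq:interior}--\eqref{eq:kappa}, we obtain for the full dynamics
\begin{equation}
 \operatorname{drift}(V+Y)\le-2\eta(V+Y)+C\big[\eps+\eps\psi(d)+\ind_{\{d>\eps\}}+\nu\ind_{\{d\ge-\eps\}}\big].
 \label{eq:full}
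\end{equation}

\emph{Step 4: the gradient bound.}
In case (N) put $Y=0$. By \eqref{eq:interior} in case (N), or by \eqref{eq:full} and \eqref{eq:occupation} in case (R),
\[
 \E\big[e^{2\eta(t\wedge\tau)}(V+Y)_{t\wedge\tau}\big]\le1+C\eps,\qquad t\le1.
\]
Since $V+Y=|\xi|_H^2+O(\eps)$ on $[0,\tau]$, this bounds $\E[|\xi_t|_H^2;\tau>t]$ by $(1+C\eps)e^{-2\eta t}$. By Step~1 and Cauchy--Schwarz, the event $\{\tau\le t\}$ contributes at most $Ce^{-1/(2\eps)}$. This proves \eqref{eq:goal}. For $\varphi$ satisfying \eqref{eq:test}, formula \eqref{eq:formula} now gives
\begin{equation}
 |\nabla u_i(t,x)|_*\le(1+C\eps)e^{-\eta t}+C\beta\eps,\qquad x\in\Omega,\ t\le1.
 \label{eq:grad}
\end{equation}

\emph{Step 5: the mode penalty.}
The moment bounds of Step~1 hold for every starting point. Thus \eqref{eq:formula} gives $\alpha(t)\le C_2$ for $t\le1$ whenever $\beta\eps\le1$, with $C_2$ independent of $\beta$. Choose $\beta=2e^\eta C_1C_2/\lambda_0$. With $y=e^{-\eta t}$ and $\vartheta=e^{-\eta}/2$, Lemma~\ref{lem:osc} gives
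\[
 \frac{\osc(t)}{\beta\eps}\le\vartheta+(1-\vartheta)\,y^{\lambda_0/(\eta\eps)}.
\]
For small $\eps$ the right side is convex in $y$, and it is at most $y$ at both endpoints of $[e^{-\eta},1]$. Hence $\osc(t)\le\beta\eps e^{-\eta t}$ for $t\le1$.

Together with \eqref{eq:grad}, this shows that $u(t,\cdot)$ has Lipschitz constant at most $(1+C\eps)e^{-\eta t}$ on $\X$. In case (R), Lemma~\ref{lem:pen} transfers the bound to the reflected process as $p\to\infty$.
\end{proof}

\subsection{General switching graphs}

Formula \eqref{eq:jump} is unavailable when some $\lambda_{ik}$ vanish. We instead split the perturbation of $Q$ into two parts. One is a mode-dependent time change, which accounts for the whole change in $\pi$. The other preserves $\pi$ and has a negligible effect on the position.

\begin{thm}[Irreducible rates]
\label{thm:graph}
Suppose that Assumptions~\ref{ass:reg} and \ref{ass:avg} hold in case (N). For every $\delta\in(0,\min\{1,\eta\})$ there are $\beta,\eps_0>0$ such that
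\begin{equation*}
 \cW_\eps(\mu P_t,\tilde\mu P_t)\le(1+\delta)\,e^{-(\eta-\delta)t}\,\cW_\eps(\mu,\tilde\mu)
\end{equation*}
for all $\eps\le\eps_0$, all $t\ge0$, and all laws $\mu,\tilde\mu$ with finite first moments.
\end{thm}

\begin{proof}
Put $C_3=C_0C_1/\lambda_0$ and $\beta=8C_3/\delta$, and let $\varphi$ satisfy \eqref{eq:test}. We work on a block of length $T=N\eps$, choosing first $N$ large and then $\eps$ small. Constants $C$ and $O(\cdot)$ terms are independent of $N$. The symbol $o(\cdot)$ refers to $\eps\to0$ at fixed $N$, uniformly in $\varphi$ and in the initial data.

\emph{Step 1: bounds within a block.}
Apply \eqref{eq:D2} with $\dot\xi=Df_\sigma\xi$ and no jumps. Then $\E|\xi_t|_H^2\le e^{Ct}|\xi_0|_H^2$, so
\[
 \alpha(t)\le e^{Ct}+C\eps^{-1}\int_0^t\osc(s)\dd s,\qquad t\le1.
\]
Lemma~\ref{lem:osc} gives $\osc(t)\le m(t)\beta\eps+C_3\eps\sup_{s\le t}\alpha(s)$. By Gronwall's inequality, $\alpha(t)\le1+Ct$. For small $\eps$ it follows that $\osc(t)\le\beta\eps(m(t)+\delta/4)$ on $[0,T]$. Hence $\Lip(P_t)\le1+\delta/2$ for $t\le T$, and $\osc(T)\le\beta\eps/2$ if $N$ is large. By submultiplicativity, it remains to prove
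\begin{equation}
 \alpha(T)\le1-(\eta-\delta)T.
 \label{eq:block}
\end{equation}

\emph{Step 2: freezing.}
Fix an initial state $(x,i)$ and a vector $\xi_0$ with $|\xi_0|_H=1$. A superscript $0$ on a coefficient denotes its value at $x$. For tame $h$, It\^o's formula gives
\begin{equation}
 \E\sup_{s\le T}\|h(X_s)-h(x)\|^2\le CT.
 \label{eq:freeze}
\end{equation}
Construct $\sigma$ from a Poisson random measure independent of $W$. From the same measure, construct the chain $\sigma^0$ with generator $Q^0/\eps$ and initial state $i$. Then $\sigma^0$ is independent of $W$. By \eqref{eq:freeze}, $\sigma=\sigma^0$ on $[0,T]$ with probability $1-o(1)$. The Poisson equation for $Q^0$ therefore shows that, for any bounded family of constants $(w_k)$,
\begin{equation}
 \E\Big\|\int_0^Tw_{\sigma_s}\dd s-T\sum_k\pi_k^0w_k\Big\|\le C\eps\sqrt N+o(\eps).
 \label{eq:lln}
\end{equation}

\emph{Step 3: the time change.}
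Define
\[
 a_k=-\frac{\partial_{\xi_0}\pi_k(x)}{\pi_k(x)},\qquad S=\partial_{\xi_0}Q(x)-\operatorname{diag}(a)Q^0,\qquad\tilde f_k=f_k(x)-\bar f(x).
\]
Then $\sum_k\pi_k^0a_k=0$ and $S\ind=0$, and differentiating $\pi Q=0$ gives $\pi^0S=0$. The off-diagonal entries of $S$ are supported on the edges of the graph. Put
\[
 \theta_s=\int_0^sa_{\sigma_r}\dd r,\qquad
 \xi_s=\xi_0+\theta_s\tilde f_{\sigma_s}+\int_0^s\big(Df^0_{\sigma_r}\xi_0-a_{\sigma_r}\tilde f_{\sigma_r}\big)\dd r.
\]
Thus $\dot\xi=Df_\sigma^0\xi_0$ between switches, and $\xi$ jumps by $\theta(f_k^0-f_j^0)$ at a switch from $j$ to $k$. Also $|\theta|+\|\xi-\xi_0\|\le CN\eps$.

Let $v(s,\cdot)=u(T-s,\cdot)$. By \eqref{eq:D1} and \eqref{eq:D2}, the drift of $\xi\cdot\nabla v_\sigma+\eps^{-1}\theta\,(Q^0v)_\sigma$ in mode $j$ is
\begin{align*}
 &(Df_j^0\xi_0-Df_j\xi)\cdot\nabla v_j
 +\frac\theta\eps\sum_{k\ne j}\big[\lambda_{jk}(f_k^0-f_j^0)-\lambda_{jk}^0(f_k-f_j)\big]\cdot\nabla v_k\\
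 &\qquad+\frac\theta{\eps^2}\big((QQ^0-Q^0Q)v\big)_j
 -\frac1\eps\big((\partial_\xi Q-\operatorname{diag}(a)Q^0)v\big)_j.
\end{align*}
The matrices in the second line annihilate constants, and $|v_k-v_l|\le C\eps$. By \eqref{eq:freeze}, the drift is therefore $-\eps^{-1}(Sv)_j+o(1)$ in $L^1$. Moreover, $|\eps^{-1}(Q^0\varphi)_k|\le C$ on $\Omega$, and \eqref{eq:lln} gives $\E|\theta_T|\le C\eps\sqrt N+o(\eps)$. Integration over the block yields
\begin{equation}
 \xi_0\cdot\nabla u_i(T,x)\le\E|\xi_T|_H+\mathcal E+C\eps\sqrt N+o(\eps),\qquad
 \mathcal E=\frac1\eps\,\E\int_0^T(Sv)_{\sigma_s}\dd s.
 \label{eq:blockid}
\end{equation}

By \eqref{eq:split}, $\sum_k\pi_k^0(Df_k^0\xi_0-a_k\tilde f_k)=D\bar f(x)\xi_0$. Up to errors $O(\eps\sqrt N)+o(\eps)$, estimates \eqref{eq:freeze} and \eqref{eq:lln} thus give $\xi_T=\xi_0+TD\bar f(x)\xi_0$ in $L^1$ and $\E H(X_T)=H(x)+T\bar LH(x)$. Expanding the quadratic form and using \eqref{eq:avg}, we obtain
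\begin{equation}
 \E|\xi_T|_H\le\big(\E|\xi_T|_H^2\big)^{1/2}\le1-\eta T+C\eps\sqrt N+o(\eps).
 \label{eq:blockmain}
\end{equation}

\emph{Step 4: the part that preserves $\pi$.}
Let $U$ be the compensated sum of $S_{jk}/\lambda_{jk}(X)$ over the switches $j\to k$. Let $U^0$ be the corresponding martingale for $\sigma^0$ and the frozen rates. Then $\E U_T^2\le CN$ and $\E|U_T-U_T^0|=o(1)$. Computing the covariation of $U$ with the martingale $v_{\sigma_s}(s,X_s)$ gives $\mathcal E=\E[U_T\varphi(Z_T)]$.

Let $\phi$ be a bounded $C$-Lipschitz extension of $\varphi_1|_\Omega$ to $\R^n$. Replacing $\varphi(Z_T)$ by $\phi(X_T)$ changes $\mathcal E$ by $O(\eps\sqrt N)$. Also $\E[U_T\phi(\bar X_T)]=0$, since $\bar X$ is a functional of $W$ and $U$ is orthogonal to continuous martingales. Finally, $\|X_T-\bar X_T\|\le CT$, and
\[
 X_T-\bar X_T=I_T+o(\eps)\quad\text{in }L^2,\qquad I_T=\int_0^T\tilde f_{\sigma_s^0}\dd s.
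\]
Independence of $\sigma^0$ and $W$ now gives
\begin{equation}
 \mathcal E=\E\big[U_T^0F(I_T)\big]+O(\eps\sqrt N)+o(\eps),\qquad F(y)=\E\big[\phi(\bar X_T+y)-\phi(\bar X_T)\big].
 \label{eq:residual}
\end{equation}
The function $F$ is $C$-Lipschitz and vanishes at $0$.

The law of $N^{-1/2}(U_T^0,I_T/\eps)$ does not depend on $\eps$. Up to a bounded term, $I_T/\eps$ is the martingale with jumps $\chi_k^0-\chi_j^0$. By the martingale central limit theorem \cite[Ch.~7]{ek}, the pair converges as $N\to\infty$ to a centered Gaussian pair with cross-covariance
\[
 \sum_j\pi_j^0\sum_{k\ne j}S_{jk}(\chi_k^0-\chi_j^0)=\pi^0S\chi^0=0.
\]
The two limiting components are therefore independent. Fourth moments are bounded, so the convergence holds in the $2$-Wasserstein distance. It is uniform in $(Q^0,S,\tilde f,i)$, because these parameters lie in a compact set and the same theorem applies along every convergent sequence of them.

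The function $\tilde F(y)=F(\eps\sqrt Ny)/(\eps\sqrt N)$ is also $C$-Lipschitz and vanishes at $0$. The product of the first component with $\tilde F$ of the second has mean zero under the limit law. An optimal coupling and Cauchy--Schwarz thus give
\[
 \big|\E[U_T^0F(I_T)]\big|\le r_NN\eps=r_NT,
\]
where $r_N\to0$ uniformly in $F$ and in the parameters. Combining this with \eqref{eq:blockid}--\eqref{eq:residual}, we obtain
\[
 \alpha(T)\le1-\big(\eta-CN^{-1/2}-r_N\big)T+o(\eps).
\]
Taking $N$ large and then $\eps$ small proves \eqref{eq:block}.
\end{proof}

Under either theorem, the process has a unique invariant law for small $\eps$. Indeed, $P_t$ is a strict contraction of a complete Wasserstein space for large $t$, and its fixed point $\mu_\star^\eps$ is invariant for the semigroup. Since $\delta_zP_t\Rightarrow\mu_\star^\eps$ for every $z$, dominated convergence excludes any other invariant law, as in \cite{zz}.

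\subsection{Converse statements}

\begin{corollary}[Necessity of averaged contraction]
\label{cor:converse}
Let $H=I$ and $\eta>0$. Suppose that Assumption~\ref{ass:reg} holds, with positive rates in case (R). Then \eqref{eq:onesided} holds if and only if, for every $\delta>0$, there are $\beta,\eps_0>0$ such that $\Lip(P_t^\eps)\le(1+\delta)e^{-(\eta-\delta)t}$ for all $t\ge0$ and $\eps\le\eps_0$.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:main} and \ref{thm:graph} show that \eqref{eq:onesided} is sufficient. For the converse, take interior points $x\ne y$ and put $e=(x-y)/\|x-y\|$. Let $\phi$ be a bounded $1$-Lipschitz function with $\phi(z)=e\cdot z$ near $x$ and $y$. Start two copies at $x$ and $y$ in the same mode. Letting $\eps\to0$ by Lemma~\ref{lem:corr}, and then $\delta\to0$, gives
\[
 \E_x\phi(\bar X_t)-\E_y\phi(\bar X_t)\le e^{-\eta t}\|x-y\|.
\]
Equality holds at $t=0$, and differentiation there gives \eqref{eq:onesided}. Continuity extends it to boundary points.
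\end{proof}

For switched flows on an invariant convex body, the metric $H$ can be eliminated from the criterion. Let $\cW'_\eps$ be the Wasserstein distance for $\|x-y\|+\eps\ind_{\{i\ne j\}}$. Call $\eta>0$ a \emph{uniform rate} if there are $C,\eps_0>0$ such that
\[
 \cW'_\eps(\mu P_t^\eps,\tilde\mu P_t^\eps)\le Ce^{-\eta t}\,\cW'_\eps(\mu,\tilde\mu)\qquad\text{for all }\mu,\tilde\mu,\ t\ge0,\ \eps\le\eps_0.
\]

\begin{corollary}[Switched flows]
\label{cor:flows}
Let $\nu=0$, let $\Omega$ be a convex body that is forward invariant for every $f_i$, and let Assumption~\ref{ass:reg} hold. A uniform rate exists if and only if $\bar f$ has an equilibrium $x_\star$ that attracts every point of $\Omega$ and satisfies
\begin{equation*}
 \eta_\star:=-\max\{\operatorname{Re}z:z\in\operatorname{spec}D\bar f(x_\star)\}>0.
\end{equation*}
In that case, the supremum of the uniform rates is $\eta_\star$.
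\end{corollary}

\begin{proof}
Let $\Phi_t$ be the flow of $\bar f$. If $\eta$ is a uniform rate, Lemma~\ref{lem:corr} shows that $\Phi_t$ maps $\Omega$ into itself with Lipschitz constant at most $Ce^{-\eta t}$. The contraction principle gives an equilibrium $x_\star$ that attracts $\Omega$. The bound $\|D\Phi_t\|\le Ce^{-\eta t}$ holds in the interior of $\Omega$, and hence at $x_\star$ by continuity. Thus $\eta_\star\ge\eta$.

Conversely, let $0<\eta<\eta'<\eta_\star$. Since $x_\star$ is asymptotically stable and $\Omega$ is compact, $\Phi_t\to x_\star$ uniformly on $\Omega$. Therefore $\|D\Phi_t\|\le Ce^{-\eta't}$ on $\Omega$. For $H=\int_0^{t_0}e^{2\eta s}D\Phi_s^\top D\Phi_s\dd s$, integration by parts gives
\[
 \bar f\cdot\nabla H+H\,D\bar f+D\bar f^\top H+2\eta H=e^{2\eta t_0}D\Phi_{t_0}^\top D\Phi_{t_0}-I.
\]
The right side is negative semidefinite on $\Omega$ for large $t_0$. Modify $H$ to equal $I$ far from $\Omega$, and apply Theorem~\ref{thm:graph}. The distances $\cW_\eps$ and $\cW'_\eps$ are equivalent uniformly in $\eps$, so every positive number below $\eta$ is a uniform rate.
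\end{proof}

\section{Conservatism of Unit-Prefactor Certificates}
\label{sec:nounit}

A unit-prefactor estimate can be iterated over arbitrarily short time steps. It therefore produces a coupling in which neither copy anticipates the other. Such couplings are known to be inefficient for some processes \cite{bk}. For the flows below, they cannot converge exponentially at all.

\begin{thm}[No unit-prefactor certificate]
\label{thm:nounit}
In the setting of Corollary~\ref{cor:flows}, suppose that a uniform rate exists. Let $\ell_i(x)$ be the smallest eigenvalue of $\frac12(Df_i+Df_i^\top)(x)$. Assume that
\begin{equation}
 f_i(x)\ne f_j(x)\quad(i\ne j,\ x\in\Omega),\qquad\sum_i\pi_i(x_\star)\ell_i(x_\star)>0.
 \label{eq:expansive}
\end{equation}
Then, for every sufficiently small $\eps$, there are no $\eta>0$ and continuous $c:\X^2\to[0,\infty)$, positive off the diagonal, whose optimal transport cost $\cW_c$ satisfies
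\begin{equation}
 \cW_c(\delta_zP_t,\delta_{\tilde z}P_t)\le e^{-\eta t}c(z,\tilde z),\qquad z,\tilde z\in\X,\ t\ge0.
 \label{eq:unit}
\end{equation}
Both $c$ and $\eta$ are allowed to depend on $\eps$.
\end{thm}

\begin{proof}
\emph{Step 1: expansion along trajectories.}
We have $\cW'_\eps(\delta_{(x_\star,1)}P_t,\mu_\star^\eps)\le Ce^{-\eta_\star t/2}$ for small $\eps$. With Lemma~\ref{lem:corr}, this shows that the spatial marginal of $\mu_\star^\eps$ tends to $\delta_{x_\star}$. Invariance gives $\int Q_{ik}(x)\,\mu_\star^\eps(\dd(x,i))=0$ for each $k$, so the mode marginal tends to $\pi(x_\star)$. Hence $\mu_\star^\eps(\ell)>0$ for all small $\eps$. Fix such an $\eps$.

For a Feller process on a compact space, almost surely every limit point of the empirical measures is invariant. Uniqueness of the invariant law therefore gives, from every initial state,
\begin{equation}
 \frac1t\int_0^t\ell(Z_s)\dd s\longrightarrow\mu_\star^\eps(\ell)>0\quad\text{a.s.}
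 \label{eq:ergodic}
\end{equation}

\emph{Step 2: a nonanticipating coupling.}
Suppose that \eqref{eq:unit} holds, and fix $z,\tilde z$ with different modes. For $h=2^{-m}$, choose optimal plans at time $h$ measurably in the initial pair \cite[Cor.~5.22]{villani}. Iterate them, and fill in the paths between grid times with conditionally independent bridges. Each component has the law of the switching process. At grid times, each is Markov with respect to the joint past, and
\begin{equation}
 \E\,c(Z_t,\tilde Z_t)\le e^{-\eta t}c(z,\tilde z).
 \label{eq:coupled}
\end{equation}

The marginals do not depend on $m$, so these couplings have a weak limit point on the product of the two path spaces. The process is Feller and has no fixed discontinuities. The Markov property and \eqref{eq:coupled} therefore pass to the limit at dyadic times, and extend to all times by right continuity. In the limit coupling, each component solves its martingale problem in the joint filtration. In particular, the switches of each component have a bounded intensity in that filtration.

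\emph{Step 3: the last mismatch.}
By compactness, $c$ is bounded away from zero on pairs with different modes. Thus \eqref{eq:coupled} shows that $\{t:\sigma_t\ne\tilde\sigma_t\}$ has finite expected length. Since the intensities are bounded, the expected number of switches that occur while $\sigma_{t-}\ne\tilde\sigma_{t-}$ is also finite. Almost surely, there is therefore a last such switch, at a time $t_1$, and the modes agree from then on.

The set $\{t:\sigma_{t-}\ne\tilde\sigma_{t-},\ X_t=\tilde X_t\}$ is predictable. It is countable, because between switches $X-\tilde X$ has a nonzero derivative at each of its points, by \eqref{eq:expansive}. A counting process with bounded intensity almost surely has no jump in a predictable set of zero length. Hence $X_{t_1}\ne\tilde X_{t_1}$ almost surely.

\emph{Step 4: contradiction.}
After $t_1$, the two positions solve the same differential equation and never meet. Summing \eqref{eq:coupled} over integer times gives $c(Z_k,\tilde Z_k)\to0$ almost surely. Compactness and Gronwall's inequality then give $X_t-\tilde X_t\to0$. On the other hand, for almost every $t>t_1$,
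\[
 \frac{\mathrm d}{\mathrm dt}\log\|X_t-\tilde X_t\|\ge\ell(Z_t)-C\|X_t-\tilde X_t\|.
\]
By \eqref{eq:ergodic}, the logarithm tends to $+\infty$, a contradiction.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Uniformly expansive modes with reflection}

Let $\Omega$ be the unit ball in $\R^n$, with normal reflection and any $\nu\ge0$. Take $2n$ modes labelled $\pm1,\dots,\pm n$, and set
\begin{equation*}
 f_{\pm k}(x)=\frac x4\pm ne_k,\qquad\lambda_{j,\pm k}(x)=\frac1{2n}\Big(1\mp\frac34x_k\Big).
\end{equation*}
The rates depend only on the target mode, so $\pi_{\pm k}=(1\mp\frac34x_k)/(2n)$ and $\bar f(x)=-x/2$. Every mode expands every direction at rate $1/4$. The equal-mode inequality of \cite{zz} therefore fails at the mode of least weight, for every $\eps$. Theorem~\ref{thm:main} gives contraction at rate $1/2-O(\eps)$.

\subsection{The prefactor cannot be one}

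Let $\Omega=[-1,1]$ and $\nu=0$. For a function $f_0$ and a constant $|k|<1$, consider
\begin{equation}
 f_1=f_0+1,\qquad f_2=f_0-1,\qquad\lambda_{12}(x)=1+kx,\qquad\lambda_{21}(x)=1-kx.
 \label{eq:family}
\end{equation}
Then $\bar f(x)=f_0(x)-kx$. Take $f_0(x)=(x-5x^3)/4$ and $k=3/4$. The interval is invariant for both fields, and $\bar f'\le-1/2$. Hence \eqref{eq:main} holds with $\eta=1/2$. Here $x_\star=0$, $f_1-f_2=2$, and $f_1'(0)=f_2'(0)=1/4$, so Theorem~\ref{thm:nounit} also applies. For small $\eps$ this system contracts with prefactor $1+O(\eps)$, but admits no estimate of the form \eqref{eq:unit}.

\subsection{The loss in the rate has optimal order}

In \eqref{eq:family}, take $f_0(x)=-x$ and $k=-1/2$, so that again $\eta=1/2$. Let $s=1$ in mode $1$ and $s=-1$ in mode $2$. The generator maps the function $x$ to $s-x$, and the function $s$ to $(x-2s)/\eps$. It therefore has a nonconstant Lipschitz eigenfunction with eigenvalue $-r$, where
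\[
 (1-r)\Big(1-\frac{\eps r}2\Big)=\frac12,\qquad r=\frac12-\frac\eps8+O(\eps^2).
\]
Thus $\Lip(P_t)\ge e^{-rt}$ for every $\beta$. The loss $C\eps$ in the exponent of \eqref{eq:main} cannot be replaced by $o(\eps)$, whatever the prefactor.

\section{Conclusion}

For the smooth fast-switching systems considered here, transport contraction is governed by the full Jacobian of the averaged drift. Rate sensitivity and drift mismatch, which a clock-coupling certificate treats as penalties, combine into its feedback term. That term alone can make the process contract, even without Brownian noise. For switched flows, using it may require giving up the unit prefactor, although the excess is only $O(\eps)$ when the rates are positive. The results assume more smoothness than \cite{zz}, and the threshold $\eps_0$ is not computed numerically. For incomplete switching graphs, we have not treated reflection or determined the order of the error. Mode-dependent diffusivity would add second derivatives to \eqref{eq:D1} and is also left open.

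\end{document}
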